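# One-sided estimation of a quadratic functional over arbitrary sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized estimators of $\|s\|^2$ introduced by Laurent and Massart hardly ever exceed $\|s\|^2+2L(s)/\sqrt n$, whatever the mean $s$ of the observed Gaussian process. We ask which estimators share this property and what they can achieve. In its exponential form, the property characterizes the log-densities of sub-Gaussian measures. This yields an exact formula for the minimax bias over an arbitrary set. We then prove that Rao–Blackwellizing any such estimator over $k$ samples multiplies its confidence exponent by about $k^2/2$, rather than $k$, until the exponent reaches its largest possible order. Hence the chi-square bound $2\sqrt{Dx}+2x$ extends to every star-shaped set, and one-sided adaptation over bounded sets costs at most the replacement of $n$ by $n/\sqrt{\log n}$. We also determine, up to absolute constants, the ordinary minimax risk over every star-shaped set. Finally, no collection of linear models improves the exponents that Laurent and Massart obtained on $l_p$-bodies with $p<2$, although other one-sided estimators do.

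## 1. Introduction

*The framework.* Let $L$ be an isonormal process on a separable Hilbert space $\mathbb H\neq\{0\}$. The data are
$$Y(t)=\langle s,t\rangle+L(t)/\sqrt n,\qquad t\in\mathbb H,$$
with law $P_s$, and the target is $\theta=\|s\|^2$. We call the real number $n>0$ the sample size. Set
$$Z_t=2Y(t)-\|t\|^2 .$$
Then $dP_t/dP_0=e^{nZ_t/2}$, and $Z_s=\theta+2L(s)/\sqrt n$ under $P_s$. An estimator is efficient when it lies within $o(n^{-1/2})$ of $Z_s$.

*A question about penalized estimators.* Laurent and Massart (2000) start from countably many subspaces, with dimensions $D_m\ge1$, projection estimators $\hat s_m$ and weights $x_m\geq0$. They study
$$\hat\theta=\sup_m\{\|\hat s_m\|^2-\mathrm{pen}(m)\},\qquad n\,\mathrm{pen}(m)\ge D_m+1+2\sqrt{(D_m+1)x_m}+2x_m, \tag{1.1}$$
where the null model may be added with zero penalty. Writing $\Sigma_r=\sum_mD_m^{r/2}e^{-x_m}$, their proof shows that
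$$\sup_{s\in\mathbb H}E_s(\hat\theta-Z_s)_+^r\le C(r)(\Sigma_r+1)n^{-r}. \tag{1.2}$$
No assumption on $s$ is needed here. This is why two such estimators can be merged by taking their maximum.

We take this one-sided behavior as the object of study. Which estimators have it? How accurate can they be on a given set? Does the form $2\sqrt{Dx}+2x$ come from the linearity of the models, or from one-sidedness itself?

*Earlier work.* Minimax rates for $\theta$ have been found class by class. Bickel and Ritov (1988) and Donoho and Nussbaum (1990) treated smooth classes, Cai and Low (2005) treated $l_p$ and Besov bodies, and Collier, Comminges and Tsybakov (2017) treated sparse vectors. For the classes studied by Efromovich and Low (1996) and Cai and Low (2006), adaptation replaces $n$ by $n/\sqrt{\log n}$ in the nonparametric rate. A similar square root appears in high-confidence identity testing [Diakonikolas et al. (2018)]. These results rest on the analysis of specific statistics.

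For a general set, Laurent and Massart asked for the order of the minimax risk, and doubted that the metric dimension of Birgé (1983) would determine it. Polyanskiy and Wu (2019) give a general duality theory for functionals that are affine in the distribution. One-sided inference on functionals goes back to Donoho (1988).

*Description of the results.* Theorem 1 gives a necessary and sufficient condition for a prescribed bias bound to be attainable by a one-sided estimator. Its proof uses the duality underlying rate–distortion theory [Csiszár (1974)] and optimal e-values [Grünwald, de Heide and Koolen (2024), Larsson, Ramdas and Ruf (2025)].

Theorem 2 is our main result. It shows that the square root in $\sqrt{Dx}$, and therefore in $n/\sqrt{\log n}$, follows from one-sidedness alone. Theorem 3 transfers the theory to confidence bounds and ordinary risks. It answers the question of Laurent and Massart for all star-shaped sets. Theorem 4 identifies the limits of the estimators (1.1) on $l_p$-bodies.

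Our formulas are variational, like Shannon's capacity, and we do not claim that the optimal estimators are easy to compute. The proofs are in Sections 4 and 5.

## 2. Conservative estimators

### 2.1. Definitions

We identify $Y$ with its coordinates in an orthonormal basis. Estimators take values in $[-\infty,\infty)$, and $K$ denotes the Kullback–Leibler divergence. Throughout, $\emptyset\ne\mathcal S\subset\mathcal A\subset\mathbb H$.

**Definition 1.** Let $\lambda>0$. An estimator $T$ is *$\lambda$-conservative on $\mathcal A$* if
$$E_u\,e^{n\lambda(T-Z_u)}\le1\qquad\text{for all }u\in\mathcal A .$$
Its bias is $b_T(s)=\|s\|^2-E_sT$. Taking the first infimum below over such estimators, we set
$$B_n(\mathcal S,\mathcal A,\lambda)=\inf_T\sup_{s\in\mathcal S}b_T(s),\qquad \omega_n(\mathcal S,\mathcal A,x)=\inf_{\lambda>0}\Big\{B_n(\mathcal S,\mathcal A,\lambda)+\frac{x}{n\lambda}\Big\}.$$
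We omit $\mathcal A$ when $\mathcal A=\mathbb H$.

Jensen's inequality shows that $b_T\ge0$ on $\mathcal A$ and that $B_n$ is nondecreasing in $\lambda$. It also shows that auxiliary randomness can be averaged out of an estimator.

A set is *star-shaped* if it is stable under multiplication by scalars in $[0,1]$. By scaling, $nB_n(\mathcal S,\mathcal A,\lambda)=B_1(\sqrt n\mathcal S,\sqrt n\mathcal A,\lambda)$. Thus, for star-shaped sets, $nB_n$ and $n\omega_n$ are nondecreasing in $n$.

Let $Q=e^{n\lambda T}P_0$. Then
$$E_u\,e^{n\lambda(T-Z_u)}=\int e^{n(1/2-\lambda)Z_u}\,dQ. \tag{2.1}$$
When $\mathcal A=\mathbb H$ and $\lambda>1/2$, averaging over $\pm u$ and letting $\|u\|\to\infty$ forces $Q=0$. Only $\lambda\le1/2$ matters in that case. Substituting $t=n(1-2\lambda)u$ in (2.1) gives the following description.

**Proposition 1.** *Let $\lambda<1/2$ and $\tau=1/(1-2\lambda)$. The $\lambda$-conservative estimators are exactly the statistics $(n\lambda)^{-1}\log(dQ/dP_0)$, where $Q\ll P_0$ is a measure such that*
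$$\int e^{Y(t)}dQ\le e^{\tau\|t\|^2/(2n)}\qquad\text{for all }t\in\mathbb H .$$

For example, multiplying the variance of $P_0$ by $\tau$ on a subspace of dimension $D$ gives
$$T=\|\hat s\|^2-\frac{D\log\tau}{2n\lambda}, \tag{2.2}$$
where $\hat s$ is the projection estimator. Mixtures of these Gaussian measures give smoothed versions of (1.1).

### 2.2. The exact minimax bias

For probability measures $\pi$ on $\mathcal S$ and $\nu$ on $\mathcal A$, let $P_\pi=\int P_s\,d\pi$ and
$$p_\pi=\int e^{nZ_s/2}d\pi(s),\qquad q_\nu=\int e^{n(1/2-\lambda)Z_u}d\nu(u),$$
$$J(\pi,\nu)=\int\|s\|^2d\pi-\frac1{n\lambda}E_\pi\log\frac{p_\pi}{q_\nu}.$$

**Theorem 1.** *Let $\delta$ be any real function on $\mathcal S$. An estimator that is $\lambda$-conservative on $\mathcal A$ and satisfies $b_T\le\delta$ on $\mathcal S$ exists if and only if*
$$\int\delta\,d\pi\ge J(\pi,\nu)\qquad\text{for all finitely supported }\pi,\nu .$$
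*In particular, the infimum defining $B_n$ is attained, and*
$$n\lambda B_n(\mathcal S,\mathcal A,\lambda)=\sup\Big\{I(\mathbf s;Y)-I(U;Y)-n\big(\tfrac12-\lambda\big)E(Z_{\mathbf s}-Z_U)\Big\}. \tag{2.3}$$
*Here $I$ is mutual information, the random elements $\mathbf s\in\mathcal S$ and $U\in\mathcal A$ take finitely many values, $Y$ has law $P_{\mathbf s}$ given $\mathbf s$, and $U$ is coupled arbitrarily with $Y$.*

**Comments.** (i) In finite dimension, $Z_{\mathbf s}-Z_U=\|Y-U\|^2-\|Y-\mathbf s\|^2$. Thus (2.3) measures by how much the best lossy code $U$ for the data outperforms the true mean. For $\lambda=1/2$ it is the redundancy–capacity theorem [see Haussler (1997)].

(ii) Lower bounds obtained by testing a simple hypothesis correspond to a point mass $\nu$ at $u$, for which
$$J(\pi,\nu)=\int\|s-u\|^2d\pi-\frac{K(P_\pi,P_u)}{n\lambda}. \tag{2.4}$$

(iii) The quantity $B_n$ is exactly additive over Cartesian products. One inequality follows by adding estimators, and the other by taking product priors.

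(iv) The proof of necessity also applies to Gaussian priors. On a subspace of dimension $D$, use (2.4) with $u=0$ and prior variance $(\tau-1)/n$ per coordinate. This shows that (2.2) is exactly optimal:
$$nB_n=D\Big(\frac{\log\tau}{2\lambda}-1\Big)\le\frac{\lambda D}{1-2\lambda},\qquad n\omega_n(x)\le2\sqrt{Dx}+2x. \tag{2.5}$$

The same function also governs the estimation of $s$ itself. Let $M_n(\mathcal S)=\inf_{\hat s}\sup_{\mathcal S}E_s\|\hat s-s\|^2$.

**Proposition 2.** *If $\mathcal S$ is bounded and star-shaped and $0<\lambda\le1/4$, then*
$$\tfrac12\lambda M_n(\mathcal S)\le B_n(\mathcal S,\lambda)\le2M_n(\mathcal S).$$

The risk for $s$, which is what metric dimension measures, is therefore read at $\lambda=1/4$. The accuracy for $\|s\|^2$ is read at the typically much smaller $\lambda$ where $n\lambda B_n\approx1$. The lower bound is akin to the inequality between testing and estimation that Jia and Polyanskiy (2025) prove for orthosymmetric convex sets.

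### 2.3. The main theorem

Let $Y^{(1)},\dots,Y^{(k)}$ be independent observations with sample size $n$. Their average $\bar Y$ is sufficient and has sample size $kn$.

**Theorem 2.** *Let $T$ be $\lambda$-conservative at sample size $n$, with $\lambda\le1/2$. Then $\bar T=E[T(Y^{(1)})\mid\bar Y]$ has the same bias function as $T$. It is $\lambda'$-conservative at sample size $kn$, where*
$$\frac1{\lambda'}-2=\frac2{k+1}\Big(\frac1\lambda-2\Big).$$

We define the *dimension* of a set by $D_n(\mathcal S)=(n\omega_n(\mathcal S,1))^2$.

**Corollary 1.** *Let $x\ge1$ and let $k$ be the smallest positive integer with $k(k+1)\ge2x$. Then $k\le2\sqrt x$ and, for every set $\mathcal S$,*
$$\omega_n(\mathcal S,x)\le\omega_{n/k}(\mathcal S,1)+2x/n .$$
*If $\mathcal S$ is star-shaped, then*
$$n\,\omega_n(\mathcal S,x)\le2\sqrt{D_n(\mathcal S)\,x}+2x .$$

**Comments.** (i) Simply averaging the $T(Y^{(j)})$ multiplies the exponent $n\lambda$ by $k$. Theorem 2 multiplies it by about $k(k+1)/2$ as long as $k\lambda$ is small. By (2.5), no factor above $k^2$ is possible as $\lambda\to0$.

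(ii) No smoothness or polynomial structure is required of $T$. The proof uses instead that $T$ is conservative at points other than the true mean.

### 2.4. Usual risks and adaptation

The exponential moment in Definition 1 costs only constants. For $x\ge6$, let $\Delta_n(\mathcal S,\mathcal A,x)$ be the infimum of the numbers $\Delta>0$ for which some estimator $T$ satisfies
$$\sup_{u\in\mathcal A}P_u(T>Z_u)\le e^{-x},\qquad\sup_{s\in\mathcal S}P_s(T<Z_s-\Delta)\le e^{-6}. \tag{2.6}$$

**Theorem 3.** *If $\mathcal S$ and $\mathcal A$ are star-shaped and $x\ge6$, then*
$$\tfrac1{11}\,\omega_n(\mathcal S,\mathcal A,x)\le\Delta_n(\mathcal S,\mathcal A,x)\le2e^6\,\omega_n(\mathcal S,\mathcal A,x).$$

Taking $\mathcal A=\mathcal S$ removes every requirement outside $\mathcal S$.

**Corollary 2.** *There is an absolute constant $c>0$ such that, for every star-shaped $\mathcal S$,*
$$c\,\omega_n(\mathcal S,\mathcal S,1)\le\inf_{\hat\theta}\sup_{s\in\mathcal S}E_s|\hat\theta-Z_s|\le\omega_n(\mathcal S,\mathcal S,1),$$
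*where the infimum is over all estimators. If $d=\sup_{\mathcal S}\|s\|\ge n^{-1/2}$, then $\inf_{\hat\theta}\sup_{\mathcal S}E_s|\hat\theta-\theta|$ is within absolute constant factors of $\omega_n(\mathcal S,\mathcal S,1)+d/\sqrt n$.*

In particular, estimation that is efficient in $\mathbb L_1$, uniformly over $\mathcal S$, is possible if and only if $\sqrt n\,\omega_n(\mathcal S,\mathcal S,1)\to0$.

We can also use arbitrary sets as models in (1.1), with the same summability condition.

**Corollary 3.** *Let $(\mathcal S_m)$ be countably many sets with $D_m=D_n(\mathcal S_m)<\infty$. Let $r>0$ and $x_m\ge1$ satisfy $\Sigma_r=\sum_mD_m^{r/2}e^{-x_m}<\infty$. There is an estimator $\hat\theta$ such that*
$$\sup_{s\in\mathbb H}E_s(\hat\theta-Z_s)_+^r\le\Gamma(r+1)\frac{\Sigma_r}{n^r},\qquad\sup_{s\in\mathcal S_m}E_s(Z_s-\hat\theta)_+\le2\omega_n(\mathcal S_m,x_m)\quad\text{for all }m.$$

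**Comments.** (i) Let $\mathcal S_1,\mathcal S_2,\dots$ have finite radii $d_m$. The estimator $T=0$ shows that $D_m^{1/2}\le nd_m^2+2$. We may therefore take $x_m=2\log(m+1)+r\log(nd_m^2+2)$, which gives $\Sigma_r\le1$. By Corollary 1, a single estimator attains on each $\mathcal S_m$ the one-sided accuracy available with a sample size of order $n/\sqrt{\log n}$, up to $O(\log n/n)$.

(ii) The order $\omega_n(\mathcal S,\log n)$ is optimal for every star-shaped $\mathcal S$ whose dimension grows like a power of $n$. Indeed, suppose that $\sup_{\mathbb H}E_u(\hat\theta-Z_u)^r_+\le(A/n)^r$ and $\sup_{\mathcal S}E_s(Z_s-\hat\theta)_+\le\rho$, with $\rho\ge A/n$. By Markov's inequality, $\hat\theta-e^{6/r}\rho$ satisfies (2.6) with
$$x=6+r\log(n\rho/A),\qquad\Delta=(e^6+e^{6/r})\rho .$$
Theorem 3 gives $\rho\ge c(r)\,\omega_n(\mathcal S,x)$. In particular $n\rho\ge c(r)D_n(\mathcal S)^{1/2}$, so $x$ is at least of order $\log n$. The claim follows by concavity of $\omega_n$ in $x$.

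(iii) Corollary 1 fails if $\mathcal A=\mathbb H$ is replaced by $\mathcal A=\mathcal S$. Take $n=1$, $d\ge1$ and $\mathbb H=\mathbb R^2\times l_2$. Let $\mathcal S$ consist of the points $(t,0,0)$ and $(t,t/\sqrt d,v)$ with $0\le t\le d$ and $\|v\|=t$. The estimator $Y_1^2(1+\mathbf 1\{Y_2>Y_1/(2\sqrt d)\})$ picks the wrong branch with probability at most $e^{-t^2/(10d)}$. Its risk is thus $O(d)$, and $\omega_1(\mathcal S,\mathcal S,1)=O(d)$.

For $1\le x\le d$, take $t=\sqrt{xd}$ and $u=(t,0,0)$ in (2.4). Let $\pi$ be carried by the second branch, with $v$ uniform over so many orthogonal vectors that $K(P_\pi,P_u)\le x$. Then $\omega_1(\mathcal S,\mathcal S,x)\ge xd$, which is linear in $x$.

## 3. The Gaussian sequence model

Let $\mathbb H=l_2$, $0<p<2$, $\alpha'>0$ and $\alpha=\alpha'+1/p-1/2$. For $R>0$, consider
$$\mathcal E=\Big\{s:\sum_{i\ge1}i^{p\alpha'}|s_i|^p\le R^p\Big\},\qquad v_n=\min\big(n^{-4\alpha'/(1+4\alpha')},\,n^{-2\alpha/(1+2\alpha)}\big).$$
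In the critical case $\alpha'=1/p-1/2$, we divide $v_n$ by $(\log n)^{2/p}$.

Laurent and Massart bounded $\hat\theta-Z_s$ by $v_n$, up to logarithms, using particular coordinate subspaces. Cai and Low (2005) obtained faster rates with another estimator. One might attribute the gap to the choice of subspaces. The next theorem rules this out.

**Theorem 4.** *Fix $r>0$ and $\Sigma<\infty$. For each $n$, let $\hat\theta_n$ be any estimator of the form (1.1) with $\Sigma_r\le\Sigma$. The subspaces are arbitrary and may depend on $n$ and $\mathcal E$. Then, for some $c=c(p,\alpha',R)>0$,*
$$\lim_{n\to\infty}\ \sup_{s\in\mathcal E}P_s(\hat\theta_n\le Z_s-cv_n)=1 .$$

**Comments.** (i) The theorem concerns the actual error, not merely the oracle bound. Let $1<p<2$ and $1/(2p)<\alpha<\min(1/p-1/4,1/2)$. Efficient estimation is then possible by Cai and Low (2005), but none of these penalized estimators is even uniformly $\sqrt n$-consistent.

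(ii) One-sidedness is not responsible for the gap. Write $\mathcal E\subset\mathbb R^D\times\mathcal E'$, where $\mathcal E'$ is the projection of $\mathcal E$ on the coordinates $i>D$. Additivity, (2.5) and Proposition 2 give
$$B_n(\mathcal E,\lambda)\le2\lambda D/n+2M_n(\mathcal E'),\qquad\lambda\le1/4 .$$
Thresholding the coordinates up to $n^{1/\alpha'}$ [Donoho and Johnstone (1994)] gives $M_n(\mathcal E')\le C(n^{-1}+D^{-p\alpha'}n^{p/2-1})\log n$. With $D\asymp n^{p/(1+2p\alpha')}$ and $\lambda=D^{-1/2}$, we obtain $\omega_n(\mathcal E,1)\le Cn^{-1+p/(2+4p\alpha')}\log n$. This is the exponent of Cai and Low.

## 4. Proofs of the general results

### 4.1. Four classical tools

(a) For probability measures $P$ and $Q$, one has $E_QW\le K(Q,P)+\log E_Pe^W$.

(b) If $Q$ has a smooth positive density $f$ with respect to a standard Gaussian measure $P$, then $2K(Q,P)\le E_Q\|\nabla\log f\|^2$ [Gross (1975)].

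(c) If $\varepsilon,\xi$ are independent standard Gaussian sequences and $\varepsilon'=(\varepsilon+\sqrt{k-1}\,\xi)/\sqrt k$, then $\|E[F(\varepsilon')\mid\varepsilon]\|_{k+1}\le\|F(\varepsilon')\|_2$ [Nelson (1973)].

(d) Given nonnegative random variables $f_j$, there are $g_j\in\operatorname{conv}(f_j,f_{j+1},\dots)$ that converge almost surely in $[0,\infty]$ [Delbaen and Schachermayer (1994), Lemma A1.1].

By scaling, we take $n=1$ in the proofs of Theorems 1–3.

### 4.2. Proof of Theorem 1

If $T$ is conservative on $\mathcal A$, integrating (2.1) against $\nu$ gives $E_\pi[e^{\lambda T}q_\nu/p_\pi]\le1$. Jensen's inequality yields $\int b_T\,d\pi\ge J(\pi,\nu)$. This proves necessity.

For sufficiency, first suppose that $\mathcal S$ and $\mathcal A$ are finite. Let $(\pi,\nu)$ maximize $F=J-\int\delta\,d\pi$, so that $F(\pi,\nu)\le0$. Set
$$T=\lambda^{-1}\log(p_\pi/q_\nu).$$
All the integrands and their derivatives are dominated by $C\exp(C\max_{u\in\mathcal A}|Z_u|)$, so we may differentiate under the expectation. Moving $\nu$ toward the point mass at $u$ gives
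$$E_0\big[e^{(1/2-\lambda)Z_u}p_\pi/q_\nu\big]\le1 .$$
By (2.1), $T$ is conservative at $u$. Moving $\pi$ toward the point mass at $s$ gives $b_T(s)-\delta(s)\le F(\pi,\nu)\le0$.

In general, choose $(u_j)$ dense in $\mathcal A$ and $(s_j,\delta(s_j))$ dense in the graph of $\delta$. Let $T_j$ solve the problem for the finite sets $\{s_1,\dots,s_j\}$ and $\{s_1,u_1,\dots,s_j,u_j\}$. Apply (d) to $f_j=e^{\lambda T_j}$ and call the limit $g$. By concavity of the logarithm, $\lambda^{-1}\log g_j$ also solves the $j$th problem.

Set $T=\lambda^{-1}\log g$. The map $t\mapsto Z_t$ is continuous in probability, so Fatou's lemma in (2.1) shows that $T$ is conservative on $\mathcal A$. In particular $g<\infty$ almost surely.

Given $s\in\mathcal S$, choose $t_j\in\{s_1,\dots,s_j\}$ with $(t_j,\delta(t_j))\to(s,\delta(s))$. Put $p_j=e^{Z_{t_j}/2}$ and $W_j=g_je^{-\lambda Z_{t_j}}$. Then
$$E_0\,p_jW_j\le1,\qquad E_0\,p_j\log W_j\ge-\lambda\delta(t_j).$$
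We have $(p_j\log_+W_j)^2\le16p_j^{3/2}(p_jW_j)^{1/2}$. By the Cauchy–Schwarz inequality, the positive parts of $p_j\log W_j$ are bounded in $\mathbb L_2$. Applying Fatou's lemma to the negative parts gives $b_T(s)\le\delta(s)$.

Taking $\delta$ constant shows that $B_n=\sup J$. To obtain (2.3), use $E Z_{\mathbf s}=E\|\mathbf s\|^2$, the identity $I(\mathbf s;Y)=\frac12EZ_{\mathbf s}-E_\pi\log p_\pi$, and the Gibbs formula
$$E_\pi\log q_\nu=\sup_U\big\{(\tfrac12-\lambda)EZ_U-EK(P_{U\mid Y},\nu)\big\}.$$
The infimum over $\nu$ of the last expectation is $I(U;Y)$. $\square$

### 4.3. Proofs of Theorem 2 and Corollary 1

The estimator $\lambda^{-1}\log((1-\eta)e^{\lambda T}+\eta)$ is conservative, bounded below, and at least $T+\lambda^{-1}\log(1-\eta)$. Letting $\eta\to0$ at the end, we may assume that $T$ is bounded below. It is then integrable under every $P_u$.

We follow the entropy along the $k$ observations. This is a discrete form of the Föllmer drift method; compare Eldan, Lehec and Shenfeld (2020).

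Fix $u$ and put $X_j=Y^{(j)}-u$. Let $P$ be the law under which the $X_j$ are independent and standard. Let $f$ be a probability density with respect to $P$ that depends only on finitely many coordinates of $\bar Y$ and is bounded away from $0$ and $\infty$. Write $\tilde P=fP$ and $H=K(\tilde P,P)$. By exchangeability and the definition of $\bar T$, for every $j$,
$$w:=\tilde E[\bar T-Z_u(\bar Y)]=\tilde E[T(Y^{(j)})-Z_u(Y^{(j)})].$$

Define $f_j(X_1+\dots+X_j)=E[f\mid X_1,\dots,X_j]$, with $f_0=1$. Under $\tilde P$, given the past, $X_j$ has density $f_j/f_{j-1}$ with respect to the standard Gaussian law. Let $a_j$ be its conditional mean, which lies in a fixed finite-dimensional space. Set
$$e_j=\tilde E\|a_j\|^2,\qquad h_j=\tilde E\log(f_j/f_{j-1}),$$
so that $\sum_jh_j=H$.

The divergence of the conditional law of $Y^{(j)}$ from $P_{u+a_j}$ has expectation $h_j-e_j/2$. Also, $(Z_{u+a_j}-Z_u)(Y^{(j)})=2\langle a_j,X_j\rangle-\|a_j\|^2$ has expectation $e_j$. Since $T$ is conservative at $u+a_j$, applying (a) conditionally gives $\lambda(w-e_j)\le h_j-e_j/2$. With $\gamma=1-2\lambda$, this reads
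$$w-2h_j\le\gamma(w-e_j). \tag{4.1}$$

For $j<k$ we have $f_j(z)=Ef_{j+1}(z+X_{j+1})$. Hence $f_j$ is smooth and $\nabla f_j(z)=E[X_{j+1}f_{j+1}(z+X_{j+1})]$. It follows that $a_{j+1}=\nabla\log f_j(X_1+\dots+X_j)$. Applying (b) to the conditional law of $X_j$ gives
$$2h_j\le e_{j+1}. \tag{4.2}$$

Since $e_1\ge0$, induction on (4.1) and (4.2) yields $w-2h_j\le\gamma^jw$. Put $A_j=\gamma+\dots+\gamma^j$. Summing over $j$, we obtain
$$2H\ge(k-A_k)w .$$
Moreover $A_j\ge jA_k/k$, so
$$\gamma(k-A_k)=(1-\gamma)\sum_{j\le k}A_j\ge(1-\gamma)\frac{k+1}2A_k .$$
This gives $k-A_k\ge2k\lambda'$, which is also clear if $\gamma=0$. As $H\ge0$, we conclude that $k\lambda'w\le H$ whatever the sign of $w$.

Let $W=k\lambda'(\bar T-Z_u(\bar Y))$. We have shown that $E[fW]\le E[f\log f]$ for every density $f$ as above. Let $W_d$ be the conditional expectation of $W$ given the first $d$ coordinates of $\bar Y$, and let $W_{d,M}$ be its truncation to $[-M,M]$. Choosing $f$ proportional to $e^{W_{d,M}}$ gives
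$$\log Ee^{W_{d,M}}\le E[f(W_{d,M}-W_d)]\le e^{-M+E|W|}E|W| .$$
Let $M\to\infty$ and then $d\to\infty$. Fatou's lemma gives $Ee^W\le1$, which proves Theorem 2.

For Corollary 1, note that $x>k(k-1)/2\ge k^2/4$ when $k\ge2$. Apply Theorem 2 at sample size $n/k$. For every $\lambda\le1/2$,
$$\omega_n(\mathcal S,x)\le B_{n/k}(\mathcal S,\lambda)+\frac xn\Big(2+\frac2{(k+1)\lambda}\Big)\le B_{n/k}(\mathcal S,\lambda)+\frac k{n\lambda}+\frac{2x}n .$$
Minimizing over $\lambda$ gives the first inequality. The second follows from $\omega_{n/k}\le k\omega_n$. $\square$

### 4.4. Proof of Theorem 3

Let $T$ be $\lambda$-conservative on $\mathcal A$ and put $T^*=T-x/\lambda$. For $u\in\mathcal A$ and $t\ge0$,
$$P_u(T^*-Z_u>t)\le e^{-x-\lambda t}. \tag{4.3}$$
Consequently, for $x\ge1$ and $s\in\mathcal S$,
$$E_s(Z_s-T^*)_+\le b_T(s)+(x+e^{-x})/\lambda\le2(b_T(s)+x/\lambda). \tag{4.4}$$
Markov's inequality gives the upper bound.

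Conversely, let $T$ satisfy (2.6). Let $\xi$ be an independent standard Gaussian sequence. For $k\ge1$, put $Y^\pm=(Y\pm\sqrt{k-1}\,\xi)/\sqrt k$. Let $T_k$ be a conditional median, given $Y$, of
$$\tfrac k2\,[T(Y^+)+T(Y^-)].$$
Under $P_u$, each of $Y^\pm$ has law $P_{u/\sqrt k}$, and $u/\sqrt k\in\mathcal A$. Furthermore,
$$\tfrac k2\,[Z_{u/\sqrt k}(Y^+)+Z_{u/\sqrt k}(Y^-)]=Z_u(Y).$$
Thus $T_k>Z_u$ implies $P_u(T(Y^+)>Z_{u/\sqrt k}(Y^+)\mid Y)\ge1/4$. By (c) and Markov's inequality,
$$P_u(T_k>Z_u)\le(4e^{-x/2})^{k+1}\le e^{-kx/4}.$$
The same argument gives $P_s(T_k<Z_s-k\Delta)\le e^{-3k/2}$ for $s\in\mathcal S$.

We combine these statistics in the manner of Lepskii's method:
$$T'=\sup_{j\ge1}\inf_{k\ge j}\{T_k+(k-j)\Delta\}.$$
Let $N$ be the last $k$ with $T_k>Z_u$, and $N'$ the last $k$ with $T_k<Z_s-k\Delta$. Each is zero if there is no such $k$, and both are almost surely finite.

Choosing $j=N'+1$ gives $T'\ge Z_s-(N'+1)\Delta$. Since $E_sN'\le\sum_kke^{-3k/2}<1$, we have $b_{T'}(s)\le2\Delta$.

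Choosing $k=\max(j,N+1)$ gives $T'\le Z_u+N\Delta$. With $\lambda=x/(8\Delta)$,
$$E_ue^{\lambda(T'-Z_u)}\le\sum_{k\ge0}e^{-kx/8}\le2 .$$
Hence $T'-(\log2)/\lambda$ is $\lambda$-conservative on $\mathcal A$, and $\omega_1(\mathcal S,\mathcal A,x)\le2\Delta+(x+\log2)/\lambda\le11\Delta$. $\square$

### 4.5. Proofs of Corollaries 2 and 3

Since $z_+\le e^{z-1}$, an estimator that is conservative on $\mathcal S$ satisfies
$$E_s|T-Z_s|=b_T(s)+2E_s(T-Z_s)_+\le b_T(s)+1/(n\lambda).$$
Conversely, if $\sup_{\mathcal S}E_s|\hat\theta-Z_s|\le\rho$, then $\hat\theta-e^6\rho$ satisfies (2.6) with $\mathcal A=\mathcal S$, $x=6$ and $\Delta=2e^6\rho$. Theorem 3 gives the first assertion of Corollary 2.

Next choose $s\in\mathcal S$ with $\|s\|\ge d/2$, and shorten it by $1/(2\sqrt n)$. The two laws have divergence $1/8$, and their values of $\theta$ differ by at least $d/(4\sqrt n)$. By Le Cam's two-point bound, the minimax risk for $\theta$ is at least $cd/\sqrt n$. As $E_s|Z_s-\theta|\le2d/\sqrt n$, the triangle inequality gives the second assertion.

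For Corollary 3, formula (2.3) shows that $B_n$ is lower semicontinuous in $\lambda$. The infimum defining $\omega_n(\mathcal S_m,x_m)$ is therefore attained at some $\lambda_m\in(0,1/2]$. Let $T_m$ be the corresponding optimal estimator, and set
$$\hat\theta=\sup_m\{T_m-x_m/(n\lambda_m)\}.$$
We have $x_m/\lambda_m\le n\omega_n(\mathcal S_m,x_m)\le x_mD_m^{1/2}$. Integrating (4.3), rescaled to sample size $n$, and summing over $m$ gives the first bound. The second follows from (4.4). $\square$

### 4.6. Proof of Proposition 2

By scaling, $nM_n$ is nondecreasing in $n$.

For the upper bound we use the split likelihood ratio of Wasserman, Ramdas and Balakrishnan (2020). Adding and subtracting independent noise turns $Y$ into independent observations $Y^{(1)},Y^{(2)}$ of sample size $n/2$, with average $Y$. Let $\hat s_j$ be an estimator computed from $Y^{(j)}$, and set
$$T=\tfrac12\big[Z_{\hat s_1}(Y^{(2)})+Z_{\hat s_2}(Y^{(1)})\big].$$
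Then $e^{n(T-Z_u)/4}$ is the geometric mean of two variables with $P_u$-expectation one. So $T$ is $1/4$-conservative. Its bias is $E_s\|\hat s_1-s\|^2$, whence $B_n\le M_{n/2}\le2M_n$.

For the lower bound, let $\mathbf s$ have a finitely supported prior $\pi$ on $\mathcal S$, with Bayes risk $M_n(\pi)$. Given $\mathbf s$, let $Y'$ and $Y$ be independent, with sample sizes $n$ and $n'=\lambda n$. Put $\mu=E[\mathbf s\mid Y']$ and $\mu'=E[\mathbf s\mid Y',Y]$.

Given $Y'$, the density of $Y$ with respect to $P_\mu$ has logarithmic gradient $n'(\mu'-\mu)$. Let $T$ be optimal for $B_{n'}(\mathcal S,\lambda)$. Tools (a) and (b) give
$$2\lambda\,(M_n(\pi)-B_{n'})\le2\lambda\,E[T(Y)-Z_\mu(Y)]\le E\|\mu'-\mu\|^2=M_n(\pi)-M_{n+n'}(\pi).$$
Estimators with values in a fixed ball form a weakly compact convex subset of $\mathbb L_2(P_0;\mathbb H)$, on which the risks are convex and norm-continuous. The minimax theorem therefore gives $M_n=\sup_\pi M_n(\pi)$. Hence
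$$(1-\lambda)M_n\le M_{n+n'}\le(1-2\lambda)M_n+2\lambda B_{\lambda n}\le(1-2\lambda)M_n+2B_n .\qquad\square$$

## 5. Proof of the result about the Gaussian sequence model

We prove Theorem 4. Rescale the noise to one, so that the radius becomes $R\sqrt n$, and denote the noise sequence by $\varepsilon$. Recall that a Gaussian vector $G$ with covariance $\Gamma$ and arbitrary mean satisfies
$$Ee^{-\mu\|G\|^2}\le\det(I+2\mu\Gamma)^{-1/2},\qquad\mu>0. \tag{5.1}$$

### 5.1. The prior

Let $N=\lfloor\kappa nv_n\rfloor$, where $\kappa\le1$ is a small constant. Let $J$ be the largest integer with $2^J\le N/\sqrt{\log N}$. For $0\le j\le J$, let $\Pi_j$ be the projection on the block $I_j=\{i:2^jN<i\le2^{j+1}N\}$. Set
$$s_i=2^{j/2}b_i\eta_i\qquad(i\in I_j),$$
where $b_i$ is Bernoulli with parameter $4^{-j}$, $\eta_i$ is standard normal, and all these variables are independent. The other coordinates vanish. Then
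$$E\sum_ii^{p\alpha'}|s_i|^p\le2^{p\alpha'}N^{1+p\alpha'}\sum_{j=0}^J2^{j(p\alpha'+p/2-1)}.$$
The right side is at most $C\max(N^{1+p\alpha'},N^{2p\alpha'+p/2})$, with an additional factor $\log n$ in the critical case. Both exponents are at least $p/2$. By the definition of $v_n$, the bound is therefore at most $C(\kappa n)^{p/2}$ in all cases.

For $\kappa$ small, the prior gives probability at least $1/2$ to the rescaled body. It thus suffices to show that $\hat\theta_n-Z_s\le-N/100$ with probability tending to one under the joint law of $(s,Y)$.

Put $X_j=\|\Pi_j\varepsilon\|^2-2^jN$ and $\Omega=\{X_j\le N/20\text{ for all }j\le J\}$. Chebyshev's inequality gives $P(\Omega^c)\le1600\cdot2^J/N\to0$.

### 5.2. An exponent for each model

Let $F_m$ be the projection on model $m$, and $F_m^\perp=I-F_m$. Then
$$V_m:=\|\hat s_m\|^2-\mathrm{pen}(m)-Z_s=\|F_m\varepsilon\|^2-\mathrm{pen}(m)-\|F_m^\perp s\|^2-2L(F_m^\perp s).$$
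For $\lambda<1/2$ and every $s$,
$$\log E_se^{\lambda V_m}\le\frac{\lambda^2D_m}{1-2\lambda}-\lambda\big(2\sqrt{D_mx_m}+2x_m\big)-\lambda(1-2\lambda)\|F_m^\perp s\|^2 .$$
Define $\lambda_m$ by $1/\lambda_m=2+\sqrt{D_m/\max(x_m,1)}$. At $\lambda=\lambda_m$, the first two terms sum to $-x_m$ if $x_m\ge1$, and to at most $1$ otherwise. Hence
$$E_se^{\lambda_mV_m}\le\exp\{2-x_m-\lambda_m(1-2\lambda_m)\|F_m^\perp s\|^2\}. \tag{5.2}$$
Note that $\sum_me^{-x_m}\le\Sigma$. We treat three ranges of $\lambda_m$ separately.

### 5.3. The three ranges

*Large exponents.* Let $T$ be the supremum in (1.1) over the null model and the models with $\lambda_m>1/4$. By (5.2), $E_ue^{(T-Z_u)/4}\le2+e^2\Sigma$ for every $u$.

Take $u=s-\Pi_0s$. Given $u$, the observation has density $2^{-N/2}e^{\|\Pi_0Y\|^2/4}$ with respect to $P_u$. Also $Z_s+X_0=Z_u+\|\Pi_0Y\|^2-N$. Therefore
$$Ee^{(T-Z_s-X_0)/4}\le(2+e^2\Sigma)\,e^{N/4}2^{-N/2}.$$
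Markov's inequality gives $P(T-Z_s>-N/100,\ \Omega)\le(2+e^2\Sigma)e^{-0.08N}\to0$.

*Intermediate exponents.* Suppose that $a/4<\lambda_m\le a/2$, where $a=2^{-j}$ and $1\le j\le J$. Put $t=\operatorname{tr}(\Pi_jF_m\Pi_j)\in[0,N/a]$. We show that a large $t$ is costly because of the noise in block $j$, and a small $t$ because of the signal in that block.

Fix $s$ and tilt the law of the noise by $e^{\lambda_mV_m}$. Under the normalized tilted law, $\Pi_j\varepsilon$ is Gaussian with covariance
$$\Gamma=I+\frac{2\lambda_m}{1-2\lambda_m}\Pi_jF_m\Pi_j\preceq2I .$$
Apply (5.1) with $\mu=a/20$, and use $\log(1+z)\ge z-z^2/2$. The tilted expectation of $e^{-\mu X_j}$ is at most
$$\exp\{-2\lambda_m\mu t+4\mu^2N/a\}\le\exp\{-a^2t/40+aN/100\}. \tag{5.3}$$

Next, $\lambda_m(1-2\lambda_m)\ge a/8$. Integrate first over $(\eta_i)_{i\in I_j}$, using (5.1) and the inequality $\frac12\log(1+z/4)\ge z/9$ on $[0,1]$. Then integrate over $(b_i)_{i\in I_j}$, using $1-e^{-z/9}\ge z/10$ on $[0,1]$. This gives
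$$Ee^{-a\|F_m^\perp s\|^2/8}\le E\exp\Big\{-\frac19\sum_{i\in I_j}b_i(F_m^\perp)_{ii}\Big\}\le\exp\{-a^2(N/a-t)/10\}. \tag{5.4}$$

Combining (5.2)–(5.4), we obtain, whatever the value of $t$,
$$Ee^{\lambda_mV_m-\mu X_j}\le\exp\{2-x_m-3aN/200\}.$$
On $\Omega\cap\{V_m>-N/100\}$, the exponent on the left is at least $-3aN/400$. Since $aN\ge\sqrt{\log N}$, the union of these events over all intermediate models has probability at most $e^2\Sigma\exp(-3\sqrt{\log N}/400)\to0$.

*Small exponents.* If $\lambda_m\le2^{-J-2}$, then $\lambda_mN\le\sqrt{\log N}$. Moreover $3\sqrt{D_m}\ge1/\lambda_m$, so $\sqrt{D_m}\ge2^J$. The weights $e^{-x_m}$ of these models therefore sum to at most $\Sigma2^{-rJ}$. By (5.2), the probability that one of them has $V_m>-N/100$ is at most
$$e^2\Sigma\,2^{-rJ}e^{\sqrt{\log N}}\to0 .$$

The three ranges cover all models, and Theorem 4 follows. $\square$
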